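# Near-Optimal Error for Differentially Private Robust Low-Rank Approximation under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times d$ matrix receives $T$ additive updates of either sign, fixed in advance. After each update we must publish a rank-$k$ matrix $M_t$ with $\|A_t-M_t\|_p\le\alpha\cdot\mathsf{OPT}_k(A_t)+\tau$ in the entrywise $\ell_p$-norm, under event-level $(\varepsilon,\delta)$-differential privacy. For $p=1$ and every $\alpha=1+\eta\in[1,2]$, we show that the optimal additive error is
$$\tau=\widetilde\Theta\left(\frac{k(n+d)}{\varepsilon}\cdot\min\left\{\frac1\eta,\sqrt{\frac{\min(n,d)}{k}}\right\}\right).$$
Here entries are bounded by a sufficiently large polynomial, and the lower bound assumes $T\ge 2nd$, $2k\le\max(n,d)$ and $\delta\le\varepsilon\le1/64$. For $1<p<2$ and constant $\eta>0$, the optimal error under the same conditions is $\widetilde\Theta((k(n+d))^{1/p}/\varepsilon)$. The upper bounds follow from a general theorem: the $\ell_1$ distances from a changing vector to all members of any finite class $\mathcal C$ can be released continually with factor $1+\eta$ and additive error $\widetilde O(\log(2|\mathcal C|)/(\eta\varepsilon))$. The optimal low-rank algorithms take exponential time. For $p=1$ we also give a polynomial-time algorithm with $\alpha=\widetilde O(\mathsf{poly}(k))$ and $\tau=\widetilde O(\mathsf{poly}(k)(n+d)/\varepsilon)$.

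## 1 Introduction

Low-rank approximation summarizes a data matrix by a few latent factors. When some entries are grossly corrupted, it is natural to measure the fit in the entrywise norm $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$ with $p\in[1,2)$. Matrices of ratings, traffic or transactions are also sensitive, and they change over time. Arora, Braverman and Upadhyay [3] posed the problem of maintaining such a robust approximation under differential privacy. This paper determines how much error that problem requires.

A stream is a sequence of updates $u_1,\dots,u_T\in\mathbb R^N$, with state $x_t=u_1+\dots+u_t$. For matrices, $N=nd$ and the state is written $A_t$. An update may touch one entry or many. Two streams are *neighboring* if they differ in a single update, by a vector of $\ell_1$-norm at most 1. This is event-level privacy, and for $T=1$ it is the neighboring relation of [3].

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(u)\in E]\le e^\varepsilon\Pr[\mathcal M(u')\in E]+\delta$ for all neighboring streams $u,u'$ and all events $E$. Here $\mathcal M(u)$ is the entire sequence of outputs.

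For one release and $p=1$, the exponential mechanism [20] on a net of rank-$k$ matrices has additive error $\widetilde O(k(n+d)/\varepsilon)$. Composing $T$ such releases costs a power of $T$. Lazy recomputation does not avoid this, because the best approximation can change completely again and again. We show that a small multiplicative slack reduces the cost of time to $\mathsf{polylog}\,T$, and that for $p=1$ some slack is necessary.

### 1.1 Formal Problem Statement and Contributions

Throughout, streams are fixed in advance, $T\ge2$, $1\le k\le\min(n,d)$, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/10$. The notation $\widetilde O$ hides polylogarithmic factors in $N,T,1/\varepsilon,1/\delta,1/\beta$, in the range bounds $B,V\ge1$ below, and in $1/\eta$ when $\eta>0$. It never hides a dependence on the size of a model class. We compute with real numbers, and public random matrices are read-only and are not counted as working memory.

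**Definition 2 (Continual robust low-rank approximation).** Let $\mathsf{OPT}_k(A)=\min_{\mathsf{rank}(X)\le k}\|A-X\|_p$. An algorithm that outputs a matrix $M_t$ of rank at most $k$ after each update is *$(\alpha,\tau)$-accurate* if, whenever all entries of all $A_t$ lie in $[-B,B]$, with probability at least $1-\beta$,
$$\|A_t-M_t\|_p\le\alpha\,\mathsf{OPT}_k(A_t)+\tau\qquad\text{for all }t\le T.$$
Privacy is required on all streams, bounded or not.

Our first contribution is a continual counterpart of the exponential mechanism for robust fitting (Theorem 9). It estimates the loss of every model in an arbitrary finite class at every time, with additive error linear in the logarithm of the class size. It covers $|u|^p$ for $1\le p<2$ and several standard redescending losses.

Our second contribution is the optimal error for Definition 2, up to logarithmic factors and in the parameter range of Theorem 12. We obtain it for every $p\in[1,2)$ when $\alpha>1$ is constant, and for every $\alpha\in[1,2]$ when $p=1$ (Theorems 10–12). Our third contribution is a polynomial-time algorithm for $p=1$ that loses $\mathsf{poly}(k)$ and logarithmic factors (Theorem 13).

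**Table 1:** Continual release of a rank-$k$ approximation, omitting logarithmic factors.

| | $p$ | $\alpha$ | $\varepsilon\tau$ | Time |
|---|---|---|---|---|
| Noise on every entry [5, 9] | $[1,2)$ | $1$ | $(nd)^{1/p}$ | exponential |
| [3], as stated (see below) | $[1,2)$ | $k^{2(2-p)/p}$ | $k^2(n+kd)$ | polynomial |
| Theorem 10 | $[1,2)$ | $1+\eta$ | $(k(n+d)/\eta)^{1/p}$ | exponential |
| Theorem 11 | $1$ | $1$ | $\sqrt{knd(n+d)}$ | exponential |
| Theorem 13 | $1$ | $\mathsf{poly}(k)$ | $\mathsf{poly}(k)(n+d)$ | polynomial |

The privacy proof in [3] has a gap. It assumes that a Cauchy sketch expands the $\ell_1$-norm of a change by at most a logarithmic factor, except with probability $\delta=n^{-\log n}$. But a column of Cauchy variables has norm above $C\geq1$ with probability $\Omega(1/C)$, even after division by its length. We therefore do not rely on those bounds. Theorem 10 improves both accuracy parameters even as they are stated there.

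Other work treats different objectives. Upadhyay [24] studies the Frobenius norm, where sketches have light tails. Chaturvedi, Henzinger and Upadhyay [6] reduce continual optimization to a single release for objectives that are monotone in the data, which ours is not. With deletions, Aamand, Chen and Silwal [1] estimate $F_2$ within a factor $1+\eta$, and distinct elements within a polylogarithmic factor. Cohen, Gribelyuk, Manurangsi and Stemmer [7] estimate a single $\ell_p$-norm with any superconstant factor and additive error $N^{o(1)}$, for $T=\mathsf{poly}(N)$. Unlike ours, their guarantee covers adaptively chosen streams.

## 2 Basic Preliminaries

Call two distributions *$\rho$-close* if their Rényi divergences of every order $a>1$, in both directions, are at most $\rho a$. The next three lemmas concern a fixed pair of inputs.

**Lemma 3 (Bun and Steinke [4]).** Distributions whose likelihood ratio lies in $[e^{-\varepsilon},e^{\varepsilon}]$ are $(\varepsilon^2/2)$-close. Closeness is preserved by post-processing and adds under adaptive composition. Distributions that are $\rho$-close satisfy the inequality of Definition 1 with parameters $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$.

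**Lemma 4 (Threshold test and selection [10, 20]).** Suppose that values $f_1,f_2,\dots$ and scores $s(q)$, $q\in Q$, each differ by at most $c$ on the two inputs.

1. Add $\mathsf{Lap}(b)$ once to a fixed threshold. Report the first $j$, if any, for which $f_j$ plus fresh $\mathsf{Lap}(b)$ noise reaches it. The likelihood ratio is at most $e^{3c/b}$.
2. Sample $q$ with probability proportional to $e^{s(q)/b}$. The likelihood ratio is at most $e^{2c/b}$, and $\Pr[s(q)<\max s-\gamma]\le|Q|e^{-\gamma/b}$.

Let $L=\lceil\log_2T\rceil+1$. For $1\le\ell\le L$, the *level-$\ell$ blocks* partition time into consecutive intervals of length $2^{L-\ell}$. Level 0 has one block, containing all times.

**Lemma 5 (Gaussian tree mechanism [5, 9, 4]).** Suppose two vector streams differ in one update, by Euclidean norm at most $c$. Their prefix sums can be released online, with noise of law $\mathcal N(0,\sigma^2I)$ at each time, so that the outputs are $L^2c^2/(2\sigma^2)$-close. The mechanism stores $O(L)$ vectors.

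Indeed, give each block sum noise of variance $\sigma^2/L$, write each prefix as at most $L$ blocks, and pad with independent noise.

**Definition 6 (Lévy loss).** A Lévy loss is a function $\psi(u)=\int_0^\infty(1-\cos\omega u)\,\nu(d\omega)$, where $\nu$ is a nonnegative measure with $\int\min(1,\omega^2)\,d\nu<\infty$. We write $\Psi(x)=\sum_i\psi(x_i)$.

Examples are $|u|^p$ for $1\le p<2$, the Cauchy loss $\ln(1+u^2)$, the Geman–McClure loss $u^2/(1+u^2)$, and $\min(|u|,1)$.

By the Lévy–Khintchine theorem [22], for every $R>0$ there is a symmetric distribution $\mathcal D(\nu/R)$ such that a vector $w$ with independent entries from it satisfies
$$\mathbb E\,e^{\mathrm i\,w\cdot x}=e^{-\Psi(x)/R}.\tag{1}$$
For $|u|^p$ it is a $p$-stable distribution. If $\nu$ is finite, a sample is the sum, with independent random signs, of the points of a Poisson process of intensity $\nu/R$. If $\nu$ has bounded support, a sample $\xi$ satisfies $\mathbb E\cosh(a\xi)=\exp(\frac1R\int(\cosh a\omega-1)\,d\nu)$.

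The polynomial-time algorithm also uses the following result.

**Lemma 7 (Eliáš et al. [12, Theorem 1]).** Let $0<\zeta\le1/4$ and $\delta,\beta<1/10$. There is a polynomial-time algorithm that maps a nonnegatively weighted graph on $v$ vertices to another such graph, and is $(\varepsilon,\delta)$-differentially private for weight changes of $\ell_1$-norm at most 1. With probability $1-\beta$, it preserves every cut up to relative error $\zeta$ and additive error $O(\frac v{\zeta\varepsilon}\log^7\frac v{\delta\beta\zeta\varepsilon})$.

## 3 Continual Release of Robust LRA

A $p$-stable sketch [15] has rare, very large entries, so noise calibrated to its sensitivity destroys it. By (1), however, we need the sketch only modulo $2\pi$. This is the basis of the cosine estimator of Kane, Nelson and Woodruff [19] and of the Lévy sketches of Pettie and Wang [21]. Modulo $2\pi$, a large entry has a bounded effect. The new difficulty is that updates now rotate the state, so the tree mechanism no longer applies.

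### 3.1 Proposed Algorithm

We track rotations with a chain of learners. The learner at level $\ell$ forgets everything at the start of each level-$\ell$ block. It then imitates the learner above it, using a bounded number of privately selected corrections.

Each learner is an iterative construction in the sense of [13, 14]. Hierarchies of learners and correctors were introduced for adversarially robust streaming by Gribelyuk, Lin, Woodruff, Yu and Zhou, and were made private in [7], which describes their method. The private version there loses a constant factor per level. Our learners lose only a small additive amount per level, for a whole family of tests at once. We also apply every correction to all lower levels, so no learner is ever restarted early.

Let $\mathbb D^m\subset\mathbb C^m$ consist of the vectors whose coordinates have modulus at most 1. A *rotation* has all coordinates of modulus 1. Products and exponentials of vectors are coordinatewise, and $\mathsf{clip}$ projects each coordinate onto the unit disc. We use the normalized quantities
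$$\langle v,w\rangle=\tfrac1m\,\mathrm{Re}\sum_jv_j\bar w_j,\qquad |v|_2^2=\langle v,v\rangle,\qquad |v|_1=\tfrac1m\sum_j|v_j|.$$

**Algorithm 1** PHASE-TRACK

**Input:** Rotations $g_1,\dots,g_T$, a public finite family $Q=-Q$ in $\mathbb D^m$, and $\theta,\beta_0\in(0,1)$.

**Initialization:** Set $\gamma=\theta/(6L)$, $K=\lfloor\gamma^{-2}\rfloor+1$, $b=\gamma/\ln(5LTK|Q|/\beta_0)$, and $w^0=\dots=w^L=\mathbf 1$.

At each time $t$:

1. **Rotate:** Set $w^\ell\leftarrow g_tw^\ell$ for $0\le\ell\le L$.
2. **Reset:** For each $\ell\ge1$ such that $t$ starts a level-$\ell$ block, set $w^\ell\leftarrow0$, $c_\ell\leftarrow0$ and $\vartheta_\ell\leftarrow4\gamma+\mathsf{Lap}(b)$.
3. **Correct:** For $\ell=1,\dots,L$ in order, let $s(q)$ denote the current value of $\langle w^{\ell-1}-w^\ell,q\rangle$. While $c_\ell<K$ and $\max_q s(q)+\mathsf{Lap}(b)\ge\vartheta_\ell$:
   - sample $q\in Q$ with probability proportional to $e^{s(q)/b}$;
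   - set $w^j\leftarrow\mathsf{clip}(w^j+\gamma q)$ for every $j\ge\ell$;
   - increment $c_\ell$ and redraw $\vartheta_\ell$.
4. **Output:** $y_t=w^L$.

**Lemma 8.** Let $z_t=g_1\cdots g_t$. With probability at least $1-\beta_0$, we have $|\langle z_t-y_t,q\rangle|\le\theta$ for all $t$ and all $q\in Q$. If two inputs differ only at time $t_0$, and $|g_{t_0}-g'_{t_0}|_1\le\Delta$, then the output sequences are $(100LK\Delta^2/b^2)$-close.

To track a loss, we split $\nu$ into its restrictions $\nu_{\rm lo}$ to $(0,1/\lambda]$ and $\nu_{\rm hi}$ to $(1/\lambda,\infty)$. Correspondingly, $\Psi=\Psi_{\rm lo}+\Psi_{\rm hi}$. The first part has a light-tailed sketch, which tolerates Gaussian noise. The second goes to PHASE-TRACK. This split produces the exponent $1/p$.

**Algorithm 2** LOSS-TRACK

**Input:** A stream $u_1,\dots,u_T$, a public finite class $\mathcal C\subset\mathbb R^N$, and the parameters in Table 2.

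1. For each scale $R=2^jR_0$, $0\le j<S$, do the following independently.
   - **Sample:** Draw public matrices $F\in\mathbb R^{m_0\times N}$ and $H\in\mathbb R^{m\times N}$, with independent entries from $\mathcal D(\nu_{\rm lo}/R)$ and $\mathcal D(\nu_{\rm hi}/R)$ respectively.
   - **Light part:** Release $Y_t=Fx_t+\text{noise}$ by Lemma 5, with $\sigma=1$.
   - **Heavy part:** Obtain $y_t$ from PHASE-TRACK with $g_t=e^{\mathrm iHu_t}$ and $Q=\{\pm e^{\mathrm iHM}:M\in\mathcal C\}$.
   - **Estimate:** Set $E_{R,t}(M)=\langle y_t,e^{\mathrm iHM}\rangle\cdot\frac{\sqrt e}{m_0}\sum_{i=1}^{m_0}\cos\big((Y_t-FM)_i\big)$.
2. **Output:** The function $U_t(M)=\min_R\{-R\ln(E_{R,t}(M)-3\theta)\}$. A term with a nonpositive argument counts as $+\infty$.

**Table 2:** Parameters. The values $K$ and $b$ come from Algorithm 1, with $|Q|=2|\mathcal C|$ counted with multiplicity.

| Variable | Value |
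|---|---|
| $S,\ \theta$ | $\lceil\log_2V\rceil+1,\ \ \eta/66$ |
| $\varepsilon_0,\ \delta_0,\ \beta_0$ | $\varepsilon/\sqrt{18S\ln(2/\delta)},\ \ \delta/(4S),\ \ \beta/(3S)$ |
| $\lambda,\ \Delta$ | $L\ln(2eN/\delta_0)/\varepsilon_0,\ \ \varepsilon_0b/(10\sqrt{LK})$ |
| $m_0$ | $\lceil6\theta^{-2}\ln(2T\lvert\mathcal C\rvert/\beta_0)\rceil$ |
| $m$ | $\max\{m_0,\lceil4\ln(1/\delta_0)/\Delta\rceil\}$ |
| $R_0$ | $\max\{4G\lambda m_0,\ 16G\ln(2e\lambda N)/\Delta\}$ |

**Theorem 9.** Let $0<\eta\le1$, $V\ge1$ and $D=\ln(2|\mathcal C|)$. Let $\psi$ be a Lévy loss with $\psi(u)\le G|u|$ for $|u|\le\lambda$, where $G\ge1$ and $\lambda=\widetilde O(1/\varepsilon)$ is as in Table 2. Then LOSS-TRACK is $(\varepsilon,\delta)$-differentially private. With probability at least $1-\beta$, for all $t$ and all $M\in\mathcal C$, we have $U_t(M)\ge\Psi(x_t-M)$ and
$$U_t(M)\le(1+\eta)\Psi(x_t-M)+\widetilde O\left(\frac{GD}{\eta\varepsilon}\right)\qquad\text{whenever }\Psi(x_t-M)\le V.$$
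The working memory is $\widetilde O(D/(\eta^2\varepsilon))$ numbers, plus the memory needed to enumerate $\mathcal C$.

Publishing a minimizer of $U_t$ over a net of rank-$k$ matrices gives the following.

**Theorem 10.** For $p\in[1,2)$ and $0<\eta\le1$, there is an $(\varepsilon,\delta)$-differentially private algorithm that is $(1+\eta,\tau)$-accurate with
$$\tau=\widetilde O\left(\frac1\varepsilon\left(\frac{k(n+d)}\eta\right)^{1/p}\right).$$
It uses working memory $\widetilde O(k(n+d)/(\eta^2\varepsilon))$ and time $\exp(\widetilde O(k(n+d)))$ per update.

**Remark 1.** Theorem 9 uses nothing about $\mathcal C$ except its size. It applies equally to Boolean factorizations, and to discretized regression models, sparse vectors, nonnegative factorizations and tensors.

**Remark 2.** For $\psi(u)=|u|$, one can omit the light part, give $H$ Cauchy entries of scale $1/R$, and take $R_0=(16/\Delta)\ln(16/\Delta)$. Theorem 9 still holds (Section B.2). The time per update is then polynomial in $N$, $|\mathcal C|$, $1/\eta$, $1/\varepsilon$ and the hidden logarithms.

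### 3.2 The Optimal Trade-off

For $p=1$ the multiplicative factor can be removed.

**Theorem 11.** For every finite $\mathcal C\subset\mathbb R^N$, there is an $(\varepsilon,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, estimates $\|x_t-M\|_1$ for all $t$ and $M\in\mathcal C$ within $\widetilde O((\sqrt{ND}+D)/\varepsilon)$, where $D=\ln(2|\mathcal C|)$. Consequently, for $p=1$, there is a private exponential-time algorithm that is $(1,\widetilde O(\sqrt{knd(n+d)}/\varepsilon))$-accurate.

**Theorem 12.** Suppose $2k\le\max(n,d)$, $T\ge2nd$, $\delta\le\varepsilon\le1/64$ and $B\ge(nd/\varepsilon)^2$. Every $(\varepsilon,\delta)$-differentially private $(\alpha,\tau)$-accurate algorithm satisfies the following, even if each update touches only one entry.

1. For every $p\in[1,2)$ and every $\alpha$, $\ \tau=\Omega((k(n+d))^{1/p}/\varepsilon)$.
2. For $p=1$ and $\alpha=1+\eta$ with $0\le\eta\le1$,
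$$\tau=\Omega\left(\frac{k(n+d)}\varepsilon\cdot\min\left\{\frac1\eta,\sqrt{\frac{\min(n,d)}k}\right\}\right).$$

Since $nd=\Theta((n+d)\min(n,d))$, Theorems 10 and 11 match the two branches of the second bound. At $\alpha=1$, continual release is therefore harder than a single release by a factor $\widetilde\Theta(\sqrt{\min(n,d)/k})$.

## 4 A Polynomial-Time Algorithm

For $p=1$ we avoid enumeration by repeatedly halving the residual. The norm tracker marks times at which the current residual is small. The change in the residual between two marked times is then small too, so Lemma 7 can approximate its cuts. Cut information is enough to recover most of the low-rank part of the residual.

Let $\|Y\|_{\sf sdp}=\max\sum_{i,j}Y_{ij}\,(a_i\cdot b_j)$, where $a_i,b_j$ range over unit vectors. Write $\|\cdot\|_*$ for the nuclear norm and $D_r$ for the diagonal matrix with diagonal $r$.

Let APPROX be any non-private polynomial-time algorithm that, with constant probability, returns a rank-$k$ approximation within a factor $\alpha_0\ge1$ of optimal in $\ell_1$. Song, Woodruff and Zhong [23] achieve $\alpha_0=\mathsf{poly}(k,\log nd)$. Keeping the best of several runs makes the failure probability as small as needed.

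**Algorithm 3** FAST-LRA

**Initialization:** Set $S=\lceil\log_2(NB)\rceil+1$, $V=2^{S-1}$ and $\kappa=1/((410\alpha_0)^2kL)$. Every private subroutine gets parameters $(\varepsilon/(3SL),\delta/(3SL))$. Every subroutine gets failure probability $\beta/(4ST)$.

At time $t$, set $M_t^V=0$. For $R=V,V/2,\dots,1$, keeping separate state for each scale:

1. **Track:** Let $Z_t=A_t-M_t^R$ and $Z_0=0$. Feed $Z_t-Z_{t-1}$ to the algorithm of Remark 2, with $\mathcal C=\{0\}$ and $\eta=1$. Call its estimate $U_t^R$.
2. **Mark:** If $U_t^R>3R$, set $M_t^{R/2}=0$ and go to the next scale. Otherwise mark $t$. Let it be the $j$-th marked time $t_j$, with $t_0=0$.
3. **Release:** Let $j^-$ be $j$ with its lowest nonzero bit cleared, and let $P_j=Z_{t_j}-Z_{t_{j^-}}$. View its positive and negative parts $P_j^\pm$ as bipartite graphs. Apply Lemma 7 with $\zeta=\kappa/(144L)$, and keep the row-to-column weights $\widehat P_j^\pm$.
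4. **Sum:** Let $\widehat Z^\pm$ be the sum of $\widehat P_i^\pm$ over the nonzero indices $i=j,j^-,(j^-)^-,\dots$. Let $r$ and $c$ be the row and column sums of $\widehat Z^++\widehat Z^-$, increased by $R/n$ and $R/d$ respectively.
5. **Solve:** Find $X'$ minimizing $\|\widehat Z^+-\widehat Z^--X'\|_{\sf sdp}$, to within $\kappa R$, subject to $\|D_r^{-1/2}X'D_c^{-1/2}\|_*\le4k$.
6. **Round:** Set $M_t^{R/2}=\text{APPROX}(M_t^R+X')$.

**Output:** The matrix $M_t^R$ with the smallest estimate $U_t^R$.

**Theorem 13.** FAST-LRA is $(\varepsilon,\delta)$-differentially private. For $p=1$ it is $(\alpha,\tau)$-accurate with
$$\alpha=O(\alpha_0^2k\log T),\qquad\tau=\widetilde O(\alpha^2(n+d)/\varepsilon).$$
Its time per update is polynomial in $n,d,\alpha_0,1/\varepsilon$ and $\log(TB/(\delta\beta))$.

This algorithm stores full matrices, and its dependence on $k$ is worse than the one stated in [3].

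## 5 Discussion

With a constant factor $1+\eta$ and unrestricted running time, robust low-rank approximation under continual observation has essentially the additive error of a single release. For $p=1$ we have found the whole trade-off as $\eta$ decreases to zero. The optimal dependence on $\eta$ for $1<p<2$ remains open, as does a polynomial-time algorithm with optimal additive error and small memory. We have not treated adaptively chosen streams, neighbors that differ at many times, or the robust PCA problem of [3], where one hopes for error independent of $n$.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 14 (Sensitivity of the sketches).** Under the hypotheses of Theorem 9, fix $R\ge R_0$ and a vector $h$ with $\|h\|_1\le1$. Each of the following holds with probability at least $1-\delta_0$:
$$\|Fh\|_2\le\varepsilon_0/L,\qquad\qquad|\mathbf 1-e^{\mathrm iHh}|_1\le\Delta.$$

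*Proof.* We have $1-\frac{\sin x}x\ge\frac17\min(1,x^2)$. Hence, for $0<u\le\lambda$,
$$\int\min(1,\omega^2u^2)\,d\nu\le7\int_0^1\psi(su)\,ds\le4Gu.\tag{2}$$

*Light part.* Let $\xi\in\mathbb R^{m_0}$ be $\lambda$ times a column of $F$. Since $\cosh x-1\le x^2$ on $[0,1]$, inequality (2) with $u=\lambda$ gives
$$\mathbb E\cosh\xi_j\le e^{4G\lambda/R}\le e^{1/m_0}.$$
Comparing Taylor coefficients shows that $\cosh\sqrt{x^2+y^2}\le\cosh x\cosh y$. By independence, $\mathbb E\cosh\|\xi\|_2\le e$, so $\Pr[\|\xi\|_2>a]\le2e^{1-a}$. Take $a=\ln(2eN/\delta_0)$. With probability at least $1-\delta_0$, all $N$ columns of $F$ have norm at most $a/\lambda=\varepsilon_0/L$. The first claim follows by the triangle inequality.

*Heavy part.* By (2), $\nu((v,\infty))\le4G/v$ for $v\ge1/\lambda$. For $0<a\le1$, therefore,
$$\int\min(2,a\omega)\,d\nu_{\rm hi}=a\int_0^{2/a}\nu\big((\max\{v,1/\lambda\},\infty)\big)\,dv\le4Ga\ln\frac{2e\lambda}a.$$
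The variables $X_j=|1-e^{\mathrm i(Hh)_j}|$ are independent and lie in $[0,2]$. Let $\mu$ be their common mean. The function $x\mapsto|1-e^{\mathrm ix}|$ is subadditive and at most $\min(2,|x|)$. Summing over the Poisson points in a row of $H$ gives
$$\mu\le\frac{4G}R\sum_i|h_i|\ln\frac{2e\lambda}{|h_i|}\le\frac{4G\ln(2e\lambda N)}R\le\frac\Delta4.$$
The middle inequality uses that $a\mapsto a\ln(2e\lambda/a)$ is concave and increasing on $[0,1]$.

Finally, $e^{x/2}\le1+x$ on $[0,2]$, so $\mathbb E\exp(\frac12\sum_jX_j)\le e^{m\mu}$. By Markov's inequality, with probability at least $1-\delta_0$,
$$\frac1m\sum_jX_j\le2\mu+\frac{2\ln(1/\delta_0)}m\le\Delta.\qquad\square$$

We use three standard facts about $\|\cdot\|_{\sf sdp}$ (see [2]). It is a norm bounded by $\|\cdot\|_1$. By Grothendieck's inequality, it lies between $\max x^\top Yy$ and $2\max x^\top Yy$, where $x,y$ range over sign vectors. By semidefinite duality, there are probability vectors $a,b$ such that, for all real $x,y$,
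$$|x^\top Yy|\le\|Y\|_{\sf sdp}\Big(\sum_ia_ix_i^2\Big)^{1/2}\Big(\sum_jb_jy_j^2\Big)^{1/2}.\tag{3}$$

**Lemma 15 (From cuts to entries).** If $r$ and $c$ are positive vectors, each with sum at most $W$, then
$$\|Y\|_1^2\le4W\,\|Y\|_{\sf sdp}\,\|D_r^{-1/2}YD_c^{-1/2}\|_*.$$

*Proof.* Take $a,b$ from (3). Put $a'=a+r/W$, $b'=b+c/W$ and $\widetilde Y=D_{a'}^{-1/2}YD_{b'}^{-1/2}$. Then $\|\widetilde Y\|_{\rm op}\le\|Y\|_{\sf sdp}$ and $\|\widetilde Y\|_*\le W\|D_r^{-1/2}YD_c^{-1/2}\|_*$. By Cauchy–Schwarz,
$$\|Y\|_1^2\le\Big(\sum_{i,j}a_i'b_j'\Big)\|\widetilde Y\|_F^2\le4\|\widetilde Y\|_{\rm op}\|\widetilde Y\|_*.\qquad\square$$

## B Missing Proofs

### B.1 Proof of Lemma 8

**Privacy.** The *transcript* lists the corrections, each with its time, its level and its vector $q$. The vector $w^L$ is reset after every rotation, so $y_t$ is a function of the transcript. It suffices to show that the two transcripts are close.

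Fix a transcript and replay it on both inputs. A common rotation preserves $|w^\ell-w'^\ell|_1$. A common correction cannot increase it, because $\mathsf{clip}$ is nonexpansive in each coordinate. A reset makes it zero, and the rotation at $t_0$ increases it by at most $\Delta$. Thus $|w^\ell-w'^\ell|_1\le\Delta$ always, and the distance is zero unless the current level-$\ell$ block contains $t_0$.

Since $|\langle v,q\rangle|\le|v|_1$, the scores in a level-$\ell$ block differ by at most $2\Delta$. They are identical unless the parent block, at level $\ell-1$, contains $t_0$. So at most $2L$ blocks are affected.

Level $\ell$ never reads anything produced by levels $\ell+1,\dots,L$. We may therefore generate the transcript one whole level at a time, and block by block within a level. A block consists of at most $K$ rounds. Each round is a threshold test, followed by a selection if the test fires before the block ends.

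Condition on everything generated earlier. By Lemma 4, a round in an affected block has likelihood ratio at most $e^{10\Delta/b}$. Every other round has the same law on both inputs. By Lemma 3, the transcripts are $\rho$-close with
$$\rho=2LK\cdot\tfrac12(10\Delta/b)^2=100LK\Delta^2/b^2.$$

**Utility.** There are at most $LT(3K+2)\le5LTK$ Laplace draws and selections. With probability at least $1-\beta_0$, every Laplace draw has magnitude at most $\gamma$, and every selection is within $\gamma$ of the best score. On this event:

- a test fires only if $\max_q s(q)\ge2\gamma$, so the selected $q$ has $s(q)\ge\gamma$;
- a test that does not fire certifies $\max_q s(q)\le6\gamma$.

Within a level-$\ell$ block, consider the potential $|w^{\ell-1}-w^\ell|_2^2$. It starts at most 1. Neither vector is reset again during the block, and rotations preserve the potential. A correction at a level below $\ell$ in index applies the same nonexpansive map to both vectors. A correction at a level of larger index changes neither. For a correction at level $\ell$, since $w^{\ell-1}\in\mathbb D^m$,
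$$|w^{\ell-1}-\mathsf{clip}(w^\ell+\gamma q)|_2^2\le|w^{\ell-1}-w^\ell|_2^2-2\gamma s(q)+\gamma^2\le|w^{\ell-1}-w^\ell|_2^2-\gamma^2.$$
So the block has at most $\gamma^{-2}<K$ corrections of its own. Every loop therefore ends with a test that does not fire.

Later loops at the same time do not change $w^{\ell-1}$ or $w^\ell$. Since $w^0=z_t$, at the end of time $t$ we have
$$\langle z_t-y_t,q\rangle=\sum_{\ell=1}^L\langle w^{\ell-1}-w^\ell,q\rangle\le6L\gamma=\theta.$$
The symmetry of $Q$ gives the two-sided bound. $\square$

### B.2 Proof of Theorem 9 and Remark 2

**Privacy.** Fix neighboring streams that differ by $h$. With probability at least $1-2S\delta_0=1-\delta/2$, both conclusions of Lemma 14 hold at all scales. Condition on such matrices.

At each scale, the light parts are $(\varepsilon_0^2/2)$-close by Lemma 5, and the heavy parts are $\varepsilon_0^2$-close by Lemma 8. The total is at most $2S\varepsilon_0^2=\varepsilon^2/(9\ln(2/\delta))$. Lemma 3 converts this to parameters $(\varepsilon,\delta/2)$. Adding the probability of bad matrices proves privacy.

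**Utility.** Fix $R,t,M$, and put $v=x_t-M$. The variables $\sqrt e\cos((Y_t-FM)_i)$ are independent and bounded by $\sqrt e$. By (1), their mean is $e^{-\Psi_{\rm lo}(v)/R}$, because the standard Gaussian noise contributes a factor $e^{-1/2}$. Similarly, $\langle z_t,e^{\mathrm iHM}\rangle$ is an average of $m\ge m_0$ independent variables $\cos((Hv)_j)$, each with mean $e^{-\Psi_{\rm hi}(v)/R}$.

Apply Hoeffding's inequality, a union bound and Lemma 8. With probability at least $1-3S\beta_0=1-\beta$, all these averages are within $\theta$ of their means, and every tracker is accurate. The two factors of $E_{R,t}(M)$ then have errors at most $2\theta$ and $\theta$. The first factor and both means have magnitude at most 1. Hence
$$|E_{R,t}(M)-e^{-\Psi(v)/R}|\le3\theta\qquad\text{for all }R,t,M.$$
This gives $U_t(M)\ge\Psi(v)$.

If $\Psi(v)\le V$, let $R$ be the smallest scale with $R\ge\Psi(v)$. Then $R\le\max\{R_0,2\Psi(v)\}$, and
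$$E_{R,t}(M)-3\theta\ge e^{-\Psi(v)/R}(1-6e\theta).$$
Since $6e\theta\le1/2$ and $-\ln(1-x)\le2x$ on $[0,1/2]$,
$$U_t(M)\le\Psi(v)+12e\theta R\le\Psi(v)+\eta R/2\le(1+\eta)\Psi(v)+\eta R_0.$$

The parameter choices give $1/b=\widetilde O(D/\eta)$, $\sqrt K=\widetilde O(1/\eta)$ and $m_0=\widetilde O(D/\eta^2)$. So $1/\Delta$ and $m$ are $\widetilde O(D/(\eta^2\varepsilon))$, and $\eta R_0=\widetilde O(GD/(\eta\varepsilon))$.

Each scale stores $O(Lm)$ numbers. Maximization and sampling over $Q$ are done by enumerating $\mathcal C$ and computing one vector $e^{\mathrm iHM}$ at a time.

**The Cauchy variant.** Here $(Hh)_j$ has the law of $\|h\|_1X/R$, with $X$ standard Cauchy. Since $\Pr[|X|>v]\le\min(1,1/v)$, the mean in the heavy part of Lemma 14 satisfies
$$\mu\le\frac1R\int_0^{2R}\min(1,1/v)\,dv=\frac{\ln(2eR)}R\le\frac\Delta4$$
for $R\ge(16/\Delta)\ln(16/\Delta)$. The rest of the proof is unchanged, with the light factor replaced by 1. $\square$

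### B.3 Proofs of Theorems 10 and 11

**The net.** An optimal matrix $M^*$ for $A_t$ satisfies $\|M^*\|_F\le\|M^*\|_p\le2\|A_t\|_p\le2NB$. Its singular value decomposition gives $M^*=XY$ with inner dimension $k$, where $|X_{ia}|\le2NB$ and $|Y_{aj}|\le1$. Round both factors toward zero to multiples of $1/(3kN^2B)$. The product moves by at most 1 in $\ell_1$, and hence in $\ell_p$.

Let $\mathcal C$ consist of all products of such rounded factors. Then $D=O(k(n+d)\log(2NB))$, and $\mathcal C$ can be enumerated in memory $O(k(n+d))$. Every $M\in\mathcal C$ satisfies $\|A_t-M\|_p^p\le V:=N(3kNB)^2$.

**Proof of Theorem 10.** Apply Theorem 9 with $\psi(u)=|u|^p$ and $G=\lambda^{p-1}=\widetilde O(\varepsilon^{1-p})$. Output a minimizer $M_t$ of $U_t$. Then
$$\|A_t-M_t\|_p^p\le\min_{M\in\mathcal C}U_t(M)\le(1+\eta)(\mathsf{OPT}_k(A_t)+1)^p+\widetilde O\left(\frac{k(n+d)}{\eta\varepsilon^p}\right).$$
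Taking $p$-th roots proves the theorem. $\square$

**Proof of Theorem 11.** Let $\sigma=L\sqrt{18\ln(2/\delta)}/\varepsilon$. Split the identity
$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\,d\omega$$
at $\omega=1/\sigma$, into a low-frequency part $\psi_1$ and a high-frequency part $\psi_2$. We estimate each part with privacy parameters $(\varepsilon/2,\delta/2)$ and failure probability $\beta/2$.

The Lévy loss $\psi_2$ is at most $\min(|u|,2\sigma)$. Apply Theorem 9 with $G=1$, $V=2\sigma N$ and $\eta=\min(1,\sqrt{D/N})$. It estimates every $\Psi_2(x_t-M)$ within
$$2\eta\sigma N+\widetilde O(D/(\eta\varepsilon))=\widetilde O((\sqrt{ND}+D)/\varepsilon).$$

For $\psi_1$, use Lemma 5 to release $Y_t=x_t+\mathcal N(0,\sigma^2I)$. By Lemma 3, this has the required privacy. Define
$$\varphi(u)=\frac2\pi\int_0^{1/\sigma}\frac{1-e^{\sigma^2\omega^2/2}\cos\omega u}{\omega^2}\,d\omega.$$
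Then $\mathbb E\,\varphi(u+\mathcal N(0,\sigma^2))=\psi_1(u)$. Moreover,
$$|\varphi'(u)|\le\frac2\pi\left(\left|\int_0^{1/\sigma}\frac{\sin\omega u}\omega\,d\omega\right|+\int_0^1\frac{e^{v^2/2}-1}v\,dv\right)\le\frac2\pi\left(2+\frac12\right)<2.$$
So $\sum_i\varphi((Y_t-M)_i)$ is an unbiased estimate of $\Psi_1(x_t-M)$, and it is $2\sqrt N$-Lipschitz in the noise. By Gaussian concentration and a union bound, with probability at least $1-\beta/2$ its error is at most $2\sigma\sqrt{2N\ln(4T|\mathcal C|/\beta)}$ for all $t$ and $M$.

Adding the two estimates proves the first statement. For the second, minimize their sum over the net and use $k(n+d)\le2N$. $\square$

### B.4 Proof of Theorem 12

The second part adapts reconstruction attacks [8, 11], with the queries placed in the stream as in [16, 17].

By transposition, assume $n\ge d$. Let $s=\lfloor1/(64\varepsilon)\rfloor\geq1$. Outputs on neighboring streams have total variation distance at most $\varepsilon+\delta\le2\varepsilon$. So changing one update from $s$ to $-s$ moves the output law by at most $4s\varepsilon\le1/16$. We pad streams with zero updates.

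**Part 1.** Insert $sX$ into the first $k$ columns, entry by entry, where $X\in\{\pm1\}^{n\times k}$ is uniform. The optimum is zero. Guess each entry of $X$ from the sign of the corresponding output entry.

Each guess is wrong with probability at least $15/32$, and each wrong guess contributes at least $s^p$ to the $p$-th power of the error. Hence
$$\frac{15}{32}\le\frac1{10}+\frac{(\tau/s)^p}{nk},$$
which gives $\tau\ge s(nk/3)^{1/p}$.

**Part 2.** For $\eta>1/10$, Part 1 suffices. Otherwise let $r$ be the largest power of two with $r\le\min\{d/k,1/(100\eta^2)\}$, and put $n'=n-k\ge n/2$. We show that $\tau\ge sn'k\sqrt r/10$. We may assume $\tau\le sn'kr$. Only the first $kr$ columns are used, and we restrict outputs to them.

*The stream.* Insert $sX$ into the last $n'$ rows, where $X\in\{\pm1\}^{n'\times kr}$ is uniform. Split row $i$ of $X$ into blocks $X_{i1},\dots,X_{ik}\in\{\pm1\}^r$. For each row $h$ of an $r\times r$ Hadamard matrix, let $J_h$ be the $k\times kr$ block-diagonal matrix with $k$ copies of $h$. Put $\Gamma=3sn'kr$ and $\Lambda=40\Gamma^2\le B$. For each $h$ in turn, overwrite the first $k$ rows with $\Lambda J_h$ and record the output. This takes at most $n'kr+kr^2\le2nd$ updates.

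For $|y|\le1$,
$$\|X_{ia}-yh\|_1=r-y\,(X_{ia}\cdot h).\tag{4}$$
Write $\Sigma_h=\sum_{i,a}|X_{ia}\cdot h|$. By (4), the optimum at query $h$ is at most $s(n'kr-\Sigma_h)$. In particular, an accurate output has error at most $\Gamma$.

*Decoding.* Write the first $k$ rows of the output as $\Lambda(J_h+E)$. If they are linearly independent, the other rows equal $W(J_h+E)$ for a unique matrix $W$. Otherwise put $W=0$. Let $y_{ia}(h)$ be $W_{ia}/s$, truncated to $[-1,1]$.

Suppose the output is accurate. Then $\|E\|_1\le\Gamma/\Lambda\le1/2$, so $\|v(J_h+E)\|_1\ge\|v\|_1/2$ for every row vector $v$. The first $k$ rows are therefore independent. The other rows have total norm at most $2\Gamma$, so $\|W\|_1\le4\Gamma$ and $\|WE\|_1\le4\Gamma^2/\Lambda=1/10$.

Truncation does not increase $\|sX-WJ_h\|_1$. Accuracy and (4) now give
$$\sum_{i,a}y_{ia}(h)\,(X_{ia}\cdot h)\ge\Sigma_h-\xi,\qquad\text{where }\xi=\eta n'kr+\frac{\tau+1/10}s.$$
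For every $X$, this holds with probability at least $9/10$. The left side is always at least $-\Sigma_h$. Khintchine's inequality [18] gives $\mathbb E\Sigma_h\ge n'k\sqrt{r/2}$. So the left side has expectation at least $0.8\,\mathbb E\Sigma_h-\xi\ge0.56\,n'k\sqrt r-\xi$.

*The privacy bound.* Put $\widehat X_{ia}=\frac1r\sum_hy_{ia}(h)\,h$. Averaging over $h$,
$$\mathbb E\sum_{i,a}\widehat X_{ia}\cdot X_{ia}\ge0.56\,n'k\sqrt r-\xi.\tag{5}$$
Let $x$ be one entry of $X$, let $\hat x$ be the corresponding entry of $\widehat X$, and let $P_\pm$ be the output laws given $x=\pm1$. These laws are within $1/16$ in total variation. By Cauchy–Schwarz,
$$\mathbb E[\hat xx]=\tfrac12\int\hat x\,d(P_+-P_-)\le\tfrac14\sqrt{\mathbb E\hat x^2}.$$
Orthogonality of the Hadamard rows gives $\|\widehat X_{ia}\|_2\le1$. Summing over a block yields $\mathbb E[\widehat X_{ia}\cdot X_{ia}]\le\sqrt r/4$.

Compare this with (5) and use $\eta\sqrt r\le1/10$. We get $\tau+1/10\ge0.2\,sn'k\sqrt r$, which proves the claim. $\square$

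### B.5 Proof of Theorem 13

**Privacy.** A scale depends only on the data and on larger scales. We may therefore expose the computation one whole scale at a time: first all norm estimates, then all graph releases.

Given the larger scales, the sequence $M_t^R$ is fixed. So neighboring inputs give neighboring streams $Z_t-Z_{t-1}$. Given the norm estimates, the marked times are fixed too.

The intervals $(t_{j^-},t_j]$ are disjoint for indices $j$ with the same lowest nonzero bit. The changed update thus lies in at most $L$ of them. It affects at most $2L$ graphs, each by at most 1 in $\ell_1$. Basic composition [10] over at most $S(2L+1)\le3SL$ affected computations proves privacy.

**Utility.** With probability at least $1-\beta$, all subroutines succeed. Theorem 9 applies to each norm tracker because its input is independent of its own randomness.

At a marked time $\|Z_t\|_1\le3R$, so $\|P_j\|_1\le6R$ for every $j$. For a set $I$ of rows and a set $J$ of columns, the weight between them is
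$$\tfrac12\big(\mathrm{cut}(I)+\mathrm{cut}(J)-\mathrm{cut}(I\cup J)\big).$$
A bilinear form in sign vectors is a signed sum of four such weights. Lemma 7 and Grothendieck's inequality therefore give
$$\|\widehat P_j^\pm-P_j^\pm\|_{\sf sdp}\le12\zeta\cdot6R+\widetilde O((n+d)/(\zeta\varepsilon)).$$
Let $Z^\pm$ be the sums in Step 4 formed from the true matrices $P_i^\pm$. Then $Z_t=Z^+-Z^-$ and $\|Z^++Z^-\|_1\le6LR$.

Choose $R_{\min}=\widetilde O((n+d)/(\kappa^2\varepsilon))$ to be at least 2, at least the additive error of the norm trackers, and large enough that
$$\|\widehat Z^\pm-Z^\pm\|_{\sf sdp}\le\kappa R\qquad\text{whenever }R\ge R_{\min}.\tag{6}$$
This is possible because there are at most $L$ summands and $72L\zeta=\kappa/2$.

**Claim 16.** Let $R^*=\max\{R_{\min},\mathsf{OPT}_k(A_t)/\kappa\}$. If $R\ge R^*$ and $\|A_t-M_t^R\|_1\le R$, then $\|A_t-M_t^{R/2}\|_1\le R/2$.

*Proof.* We have $U_t^R\le2R+R_{\min}\le3R$, so $t$ is marked. Let $M^*$ be optimal for $A_t$, and put $X=M^*-M_t^R$. Then $X$ has rank at most $2k$, and $\|Z_t-X\|_1\le\kappa R$.

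By (6), the row sums of $\widehat Z^++\widehat Z^-$ and of $Z^++Z^-$ differ by at most $2\kappa R$ in $\ell_1$. The latter dominate the $\ell_1$-norms of the rows of $Z_t$. Hence
$$\sum_ir_i\le8LR,\qquad\sum_i\big(\|X_{i:}\|_1-r_i\big)_+\le3\kappa R.$$
So the rows with $\|X_{i:}\|_1>2r_i$ have total norm at most $6\kappa R$. The same statements hold for columns. Let $X_0$ be $X$ with these rows and columns set to zero. Then $\|X-X_0\|_1\le12\kappa R$, and $X_0$ has rank at most $2k$.

The absolute row and column sums of $X_0$ are at most $2r_i$ and $2c_j$. By the Schur test, $\|D_r^{-1/2}X_0D_c^{-1/2}\|_{\rm op}\le2$. Its nuclear norm is therefore at most $4k$, so $X_0$ is feasible in Step 5. Its objective value is at most $2\kappa R+\kappa R+12\kappa R=15\kappa R$. It follows that $\|X'-X_0\|_{\sf sdp}\le31\kappa R$.

Lemma 15 now gives
$$\|X'-X_0\|_1^2\le4\cdot8LR\cdot31\kappa R\cdot8k\le90^2\kappa kLR^2.$$
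Thus $\|M_t^R+X'-M^*\|_1\le102\sqrt{\kappa kL}\,R$. By the guarantee of APPROX and the triangle inequality,
$$\|A_t-M_t^{R/2}\|_1\le\kappa R+102(1+\alpha_0)\sqrt{\kappa kL}\,R\le205\alpha_0\sqrt{\kappa kL}\,R=R/2.\qquad\square$$

The bound $\|A_t-M_t^R\|_1\le R$ holds at $R=V$. By Claim 16, it holds at some scale $R<R^*$. Every estimate is an upper bound on the corresponding error, so the output has error at most
$$\min_RU_t^R\le2R^*+R_{\min}\le\frac2\kappa\,\mathsf{OPT}_k(A_t)+3R_{\min}.$$
These are the stated values of $\alpha$ and $\tau$.

Step 5 is a semidefinite program. The remaining steps take polynomial time by Remark 2, Lemma 7 and the assumption on APPROX. $\square$
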